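# Lossless Low-Rank Kernels on Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning algorithms on large graphs often replace the Laplacian kernel by a kernel of low rank. We ask how low the rank can be if no large-margin classifier of the original kernel may be lost. The VC dimension $d$ of these classifiers is a lower bound. For general kernels no function of $d$ is an upper bound, because of a Borsuk–Ulam obstruction. We prove that graph kernels escape this obstruction: on every weighted graph, rank $O(d^{14})$ suffices, regardless of the number of nodes. The new features are the first Laplacian eigenvectors of a suitably chosen path through the nodes. For binary labelings of bounded cut size, we derive the optimal rank $\Theta(d)$ on every graph from the recent strong thin tree theorem. In contrast, truncating the spectrum of the graph itself can require all but one of its eigenvectors when $d$ is constant.

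**Keywords:** Graph kernel, Low-rank approximation, Sign-rank, VC dimension, Effective resistance

## 1. INTRODUCTION

Node classification becomes a linear problem once the pseudo-inverse of the graph Laplacian is factored as $\mathbf L^\dagger=\mathbf M^\top\mathbf M$. The columns of $\mathbf M$ serve as examples. Up to an offset, the linear functions of squared norm at most $\Phi$ are the functions $f$ with $f^\top\mathbf Lf\le\Phi$. Gu, Aggarwal, Liu and Han [12] build online and selective sampling algorithms on this representation. Their running time and label complexity bound grow with its dimension, so they keep only a few eigenvectors, appealing to the Eckart–Young–Mirsky theorem.

That theorem concerns the approximation of a matrix, whereas a classifier only needs correct signs. This suggests a different question. *What is the least rank of a kernel that can still express every large-margin classifier of the graph kernel?* We call such a kernel lossless.

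Random projection gives a lossless kernel whose rank is logarithmic in the number $n$ of nodes, for a fixed margin [4]. For general kernels, some growth with $n$ is unavoidable [15]. We show that on graphs the dependence on $n$ can be removed.

We obtain three results.

1. Every weighted graph has a lossless kernel of rank $O(d^{14})$, where $d$ is the VC dimension of the classifiers to be preserved (Theorem 7). This is the main result, and its proof relies only on textbook facts about electrical networks.
2. For binary labelings of cut size at most $k$, the least rank is within a universal constant factor of their VC dimension. One sequence of features serves all $k$ (Theorem 10). This result uses the preprint [21].
3. Spectral truncation can need rank $n-1$ where constant rank suffices (Proposition 11).

Section 2 discusses earlier work. Sections 3, 4 and 5 prove the three results in turn, and Section 6 concludes.

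### 1.1 Notation

The graph $G=(V,E)$ is connected, has $n\ge2$ nodes, and has edge weights $c_e>0$. For an arbitrarily oriented edge $e=uv$, put $\nabla_ef=f(u)-f(v)$. We write
$$\langle f,h\rangle=\sum_ec_e\,\nabla_ef\,\nabla_eh,\qquad \mathcal E(f)=\|f\|^2=\langle f,f\rangle=f^\top\mathbf Lf,$$
and call $\mathcal E(f)$ the energy of $f$. The effective resistance between $u$ and $v$ is $R(u,v)$. We use $t_+=\max(t,0)$ and $\operatorname{clip}(t)=\min(t_+,1)$. All constants hidden in $O(\cdot)$ are universal.

## 2. RELATED WORK

### 2.1 Margin and Dimension

The least dimension in which a family of sign patterns is linearly realizable is its sign-rank. It can be polynomial in $n$ at VC dimension two [3]. Under a margin assumption, random projection reduces the dependence on $n$ to a logarithm [4]; see [5] for recent work on dimension and margin.

Hatami, Hosseini and Meng [15] proved that partial sign matrices of constant margin have unbounded sign-rank, and [8] develops the topological method further. Alon et al. [2] asked whether large-margin halfspaces can be extended to a class of total labelings of bounded VC dimension. With Littlestone dimension in place of VC dimension, this is impossible [6]. We show that all three quantities are bounded for graph kernels.

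### 2.2 Paths and Trees

Herbster, Lever and Pontil [17] introduced prediction on a path obtained by traversing a spanning tree. With a random tree, the guarantee holds in expectation for each fixed labeling [7]. Thin trees [14, 21] control all cuts at once, and we use them in Section 4.

These tools do not directly control real-valued classifiers, which can change sign gradually. For example, the $\ell\times\ell$ grid has resistance diameter $O(\log\ell)$. A function of energy $O(1/\log\ell)$ separates a central square of side $\sqrt\ell$ from the boundary, so its normalized margin is constant. Yet every cut between these two sets has $\Omega(\sqrt\ell)$ edges.

### 2.3 Borrowed Techniques

Lemma 1 is the sign-change argument of [1]. Lemmas 3 and 4 adapt the energy bound of Hardt, Kinderlehrer and Lin [13] for constrained minimizers, together with the hole-filling iteration used in [10]. Lemma 5 uses a Caccioppoli inequality to control harmonic functions, in the spirit of [19]. Orderings are built from sparse partitions in [18], and clustering by resistance appears in [16].

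## 3. LOSSLESS KERNELS FOR SMOOTH FUNCTIONS

### 3.1 Problem Definition

Fix a budget $\Phi>0$. A function $f:V\to\mathbb R$ with $\mathcal E(f)\le\Phi$ defines a *margin labeling*. It labels $v$ with $+1$ if $f(v)\ge1$ and with $-1$ if $f(v)\le-1$, and leaves the other nodes unlabeled.

A set of nodes is shattered if margin labelings produce every sign pattern on it. Let $d(\Phi)\ge1$ be the largest size of a shattered set. The usual margin bound gives $d(\Phi)=O(1+\Phi\max_{u,v}R(u,v))$.

Features $\mathbf m_v\in\mathbb R^D$ are *lossless* if every margin labeling $y$ has a vector $\mathbf w$ with $y(v)\,\mathbf w^\top\mathbf m_v>0$ at all labeled nodes. Their Gram matrix is a kernel of rank at most $D$. Let $D^*(\Phi)$ be the least such $D$. Homogeneous halfspaces in $\mathbb R^D$ shatter at most $D$ points, so $D^*(\Phi)\ge d(\Phi)$.

### 3.2 Reduction to an Ordering Problem

For an ordering $v_1,\dots,v_n$, define the *path features*
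$$\mathbf m_{v_i}=\Big(\cos\frac{j\pi(i-1/2)}{n}\Big)_{0\le j<D}.\tag{1}$$
For $D\le n$, these coordinates are the first $D$ Laplacian eigenvectors of the path $v_1\cdots v_n$. Up to scaling and the constant coordinate, this is the truncation of [12] applied to a path instead of $G$.

**Lemma 1** *If a labeling of some nodes changes sign fewer than $D$ times along the ordering, then it is linearly realizable with the features (1).*

Proof. The coordinates are the Chebyshev polynomials of degree less than $D$, evaluated at the strictly decreasing numbers $\cos(\pi(i-1/2)/n)$. Take a polynomial with one simple root in each gap where the sign changes. □

Call a graph *normalized* if it has a node $o$ with $R(v,o)\le1$ for all $v$. The functions vanishing at $o$ form a Hilbert space under $\langle\cdot,\cdot\rangle$. Let $g_x$ be the Green function, which is the element of this space with $\langle g_x,f\rangle=f(x)$ for all $f$ in the space. We use the standard facts [20]
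$$0\le g_x(v)=g_v(x)\le g_v(v)=\mathcal E(g_v)=R(v,o)\le1.\tag{2}$$
In particular, Cauchy–Schwarz gives
$$f(o)=0\text{ and }f(v)=1\quad\Longrightarrow\quad\mathcal E(f)\ge1.\tag{3}$$

Define the *balls* and the *truncated distances*
$$B(x,a)=\{v:g_x(v)\ge a\},\qquad \Delta_\tau(u,v)=\max_{z\in V}\big|\min(g_z(u),\tau)-\min(g_z(v),\tau)\big|.$$
Balls shrink as $a$ grows. Each $\Delta_\tau$ is a pseudometric, and it is nondecreasing in $\tau$.

### 3.3 Algorithm

Algorithm 1 orders a normalized graph so that every Green function is uniformly close to a function of bounded variation. It uses two partitions, which are supplied by Lemmas 4 and 5 below.

---
**Algorithm 1** Ordering a Normalized Graph

**Input:** a normalized graph and $0<\eta\le1/5$

1. Set $J=\lfloor1/(5\eta)\rfloor$ and $\tau_j=5j\eta$.
2. For $j=1,\dots,J$:
   - Form the cells of Lemma 4 with $a=\tau_j+3\eta$.
   - Split each cell by Lemma 5 into parts of $\Delta_{\tau_j}$-diameter at most $\eta^2$. Make every remaining node a singleton part.
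   - Choose one node in each part, and let $r_j(v)$ be the node chosen in the part of $v$.
3. Set $s_{J+1}(v)=v$, and $s_j=r_j\circ s_{j+1}$ for $j=J,\dots,1$.

**Output:** the nodes, sorted lexicographically by $(s_1(v),\dots,s_{J+1}(v))$

---

### 3.4 Theoretical Analysis

Five lemmas precede the main theorem. In all of them the graph is normalized and $0<\eta\le1/5$. The first says that a map of bounded energy has an image with the covering numbers of a two-dimensional set.

**Lemma 2** *Let $\rho$ be a pseudometric on $V$, let $\Lambda=\sum_{e=uv}c_e\,\rho(u,v)^2$, and let $\delta>0$. Then $V$ can be partitioned into at most $1+8\Lambda/\delta^2$ sets, each within $\rho$-distance $\delta$ of one node.*

Proof. Take a maximal set of nodes $q_i$ with pairwise distances at least $\delta$. The functions $b_i=(1-2\rho(\cdot,q_i)/\delta)_+$ have disjoint supports. Each edge meets at most two supports, so $\sum_i\mathcal E(b_i)\le8\Lambda/\delta^2$. At most one $b_i$ is nonzero at $o$, and each of the others has energy at least $1$ by (3). Assign every node to a nearest $q_i$. □

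For a finite index set $I$, let $\Sigma_q$ be the set of $\mathbf u\in[0,1]^I$ with $\|\mathbf u\|_\infty=1$ and at most $q$ nonzero coordinates. The next lemma removes a fourth coordinate at bounded cost in mean square.

**Lemma 3** *There are a universal constant $C_0\ge1$ and a random map $P:\Sigma_4\to\Sigma_3$, defined almost surely at each point, such that $P$ fixes $\Sigma_3$, never enlarges a support, and satisfies*
$$\mathbb E\|P(\mathbf u)-P(\mathbf u')\|_\infty^2\le C_0\|\mathbf u-\mathbf u'\|_\infty^2 .$$

Proof. Let $\xi_i$, $i\in I$, be independent and uniform on $[1,2]$. Let $m(\mathbf u)$ be the fourth largest of the numbers $u_i/\xi_i$, or zero if $|I|<4$. Put
$$T(\mathbf u)=\big((u_i-m(\mathbf u)\xi_i)_+\big)_{i\in I},\qquad P(\mathbf u)=T(\mathbf u)/\|T(\mathbf u)\|_\infty .$$
The vector $T(\mathbf u)$ has at most three nonzero coordinates, all in the support of $\mathbf u$. It equals $\mathbf u$ when $\mathbf u\in\Sigma_3$. In the sup norm, $m$ is 1-Lipschitz and $T$ is 3-Lipschitz. Hence
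$$\|P(\mathbf u)-P(\mathbf u')\|_\infty\le\frac{6\|\mathbf u-\mathbf u'\|_\infty}{\|T(\mathbf u)\|_\infty}.$$

It remains to bound $\mathbb E\|T(\mathbf u)\|_\infty^{-2}$ when $\mathbf u$ has four nonzero coordinates, say $u_1=1,u_2,u_3,u_4$. Let $t\le1/4$. If $\|T(\mathbf u)\|_\infty\le t$, then all four ratios $u_i/\xi_i$ lie in $[m(\mathbf u),m(\mathbf u)+t]$. Thus $|u_i/\xi_i-1/\xi_1|\le t$ for $i=2,3,4$. Given $\xi_1$, this confines each $\xi_i$ to an interval of length $2tu_i/(\xi_1^{-2}-t^2)\le16t$.

Therefore $\Pr(\|T(\mathbf u)\|_\infty\le t)\le(16t)^3$. Since the exponent exceeds two, the expectation is bounded by a universal constant. □

The central step is a partition into cells such that no slightly smaller ball meets many cells. Minimality turns the average bound of Lemma 3 into a bound for all balls at once, so no union bound over the nodes is needed.

**Lemma 4** *For every $a>0$, the set $\{v:g_v(v)\ge a\}$ can be partitioned into cells, each contained in some ball $B(p,a)$, such that every ball $B(x,a+\eta)$ meets $O(\eta^{-2})$ cells.*

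Proof. Let $I=V\cup\{*\}$. Call $\psi:V\to\Sigma_3$ *admissible* if

- $\psi_p(v)=0$ whenever $p\in V$ and $v\notin B(p,a)$, and
- $\psi_*(v)=0$ whenever $g_v(v)\ge a$.

One admissible map sends $v$ to the unit vector $\mathbf e_v$ if $g_v(v)\ge a$, and to $\mathbf e_*$ otherwise. By compactness, some admissible $\psi$ minimizes the cost $\sum_ec_e\|\nabla_e\psi\|_\infty^2$. Put each $v$ with $g_v(v)\ge a$ in the cell of one index $p$ with $\psi_p(v)=1$. That cell lies in $B(p,a)$.

Fix $x$ and write $g=g_x$. Let $A(s)$ be the cost of $\psi$ on the edges with both ends in $B(x,s)$.

*Step 1: a competitor.* Let $a\le s<t$ and $\delta=(t-s)/3$. Define
$$\alpha=\operatorname{clip}\frac{g-s-\delta}{\delta},\qquad \beta=\operatorname{clip}\frac{t-g}{\delta},\qquad \mathbf u(v)=\max\big(\alpha(v)\mathbf e_x,\ \beta(v)\psi(v)\big),$$
where the maximum is coordinatewise. At each node $\alpha=1$ or $\beta=1$, so $\mathbf u(v)\in\Sigma_4$. Moreover,
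$$\|\nabla_e\mathbf u\|_\infty\le\|\nabla_e\psi\|_\infty+|\nabla_eg|/\delta.$$

The map $\psi'=P\circ\mathbf u$ is almost surely admissible. It equals $\psi$ where $g\le s+\delta$, and it equals $\mathbf e_x$ where $g\ge t$. There are three kinds of edges.

- If both ends lie in $B(x,t)$, then $\nabla_e\psi'=0$.
- If both ends lie in $B(x,s)$ but not both in $B(x,t)$, then Lemma 3 gives $\mathbb E\|\nabla_e\psi'\|_\infty^2\le2C_0\big(\|\nabla_e\psi\|_\infty^2+|\nabla_eg|^2/\delta^2\big)$.
- If some end has $g<s$, then either $\nabla_e\psi'=\nabla_e\psi$ or $|\nabla_eg|>\delta$. In the latter case, $\|\nabla_e\psi'\|_\infty^2\le1\le|\nabla_eg|^2/\delta^2$.

The cost of $\psi$ is at most the expected cost of $\psi'$. Since $\mathcal E(g)\le1$, this gives $A(s)\le2C_0\big(A(s)-A(t)+\delta^{-2}\big)$. With $\theta=1-1/(2C_0)$, we obtain
$$A(t)\le\theta A(s)+\frac{9}{(t-s)^2}.\tag{4}$$

*Step 2: iteration.* Let $\lambda=\theta^{1/4}$ and $t_i=a+\lambda^i\eta/2$. Applying (4) to consecutive levels gives, for every $l$,
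$$A(t_0)\le\theta^lA(t_l)+\frac{36}{\eta^2(1-\lambda)^2}\sum_{i<l}\Big(\frac{\theta}{\lambda^2}\Big)^i.$$
The total cost of $\psi$ is finite, so the first term tends to zero as $l\to\infty$. Thus $A(a+\eta/2)=O(\eta^{-2})$.

*Step 3: counting cells.* Let $\chi=\operatorname{clip}(2(g-a)/\eta-1)$ and $h_p=\min(\chi,\psi_p)$. Each $h_p$ vanishes at $o$. If the cell of $p$ meets $B(x,a+\eta)$, then $h_p$ attains the value $1$, so $\mathcal E(h_p)\ge1$ by (3).

On any edge, at most six indices have $\nabla_eh_p\ne0$. If both ends lie in $B(x,a+\eta/2)$, then $|\nabla_eh_p|\le\max(|\nabla_e\chi|,\|\nabla_e\psi\|_\infty)$. Otherwise $\chi$ vanishes at one end, and $|\nabla_eh_p|\le|\nabla_e\chi|$. The number of cells met is therefore at most
$$\sum_p\mathcal E(h_p)\le6\big(A(a+\eta/2)+4/\eta^2\big)=O(\eta^{-2}).\qquad\square$$

Next we split each cell into parts on which all truncated Green functions are nearly constant.

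**Lemma 5** *For $\tau\ge0$ and $0<\epsilon\le1$, every ball $B(p,\tau+3\eta)$ can be partitioned into $O(\eta^{-6}\epsilon^{-2})$ sets of $\Delta_\tau$-diameter at most $\epsilon$.*

Proof. Put $b=\tau+2\eta$ and $B=B(p,b+\eta)$. We may assume that $B$ is nonempty, so $b\le1$.

*Step 1: nearby poles are truncated.* Let $h=\min(g_p,b)$. On each edge $(\nabla_eh)^2\le\nabla_eh\,\nabla_eg_p$, so $\mathcal E(h)\le\langle h,g_p\rangle=h(p)\le b$.

For $Y\subseteq V$, let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{g_y:y\in Y\}$. Start with $Y=\emptyset$, and add a node $v$ whenever $(h-\Pi h)(v)>\eta/2$. Subtracting $\eta g_v/2$ from the residual lowers its energy by at least $\eta^2/4$, and the new projection does at least as well. The process therefore stops with $|Y|\le4/\eta^2$. For $v\in B(p,b)$ we then have
$$b-\eta/2\le(\Pi h)(v)=\langle h,\Pi g_v\rangle\le\sqrt b\,\|\Pi g_v\|,$$
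so $\|\Pi g_v\|^2\ge b-\eta$.

The function $g_z-\Pi g_z$ is the Green function grounded on $Y\cup\{o\}$, so it is nonnegative. Put $\rho(u,v)=\|\Pi g_u-\Pi g_v\|$. For $z,v\in B(p,b)$ with $\rho(z,v)\le\sqrt\eta$, it follows that
$$g_z(v)\ge\langle\Pi g_z,\Pi g_v\rangle\ge b-\eta-\tfrac12\rho(z,v)^2\ge\tau.\tag{5}$$

If $(\phi_i)$ is an orthonormal basis of the range of $\Pi$, then $\rho(u,v)^2=\sum_i(\phi_i(u)-\phi_i(v))^2$. Hence $\sum_{e=uv}c_e\rho(u,v)^2\le|Y|$. Lemma 2 with $\delta=\sqrt\eta/3$ splits $B$ into $O(\eta^{-3})$ sets. Fix one such set $W$, lying within distance $\delta$ of a node $q$, and define
$$\chi=\min\Big(\operatorname{clip}\big(2-\rho(\cdot,q)/\delta\big),\ \operatorname{clip}\big((g_p-b)/\eta\big)\Big).$$
Then $\chi=1$ on $W$, and $\mathcal E(\chi)\le|Y|/\delta^2+\eta^{-2}=O(\eta^{-3})$.

Suppose $\chi(z)>0$. Then $z\in B(p,b)$, and $\rho(z,v)\le3\delta$ for all $v\in W$. By (5), $\min(g_z,\tau)$ is constant on $W$.

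*Step 2: the remaining poles.* Let $\Pi'$ be the orthogonal projection onto $\operatorname{span}\{g_z:\chi(z)=0\}$. Any $\phi$ in this span is orthogonal to $\chi^2\phi$, because $\chi^2\phi$ vanishes at every such $z$. Expanding edge by edge gives
$$\mathcal E(\chi\phi)=\mathcal E(\chi\phi)-\langle\phi,\chi^2\phi\rangle=\sum_{e=uv}c_e(\nabla_e\chi)^2\phi(u)\phi(v).$$
Sum this identity over an orthonormal basis of the span. For $F(v)=\chi(v)\,\Pi'g_v$, the result is
$$\sum_{e=uv}c_e\|F(u)-F(v)\|^2=\sum_{e=uv}c_e(\nabla_e\chi)^2\langle\Pi'g_u,\Pi'g_v\rangle\le\mathcal E(\chi).$$

By Lemma 2, $W$ splits into $O(\eta^{-3}\epsilon^{-2})$ sets on which $F$ has diameter at most $\epsilon$. If $u,v$ lie in one of them and $\chi(z)=0$, then
$$|g_z(u)-g_z(v)|=|\langle g_z,F(u)-F(v)\rangle|\le\epsilon.$$
Together with Step 1, this gives $\Delta_\tau(u,v)\le\epsilon$. □

The *variation* of a function $h$ along an ordering is $\sum_i|h(v_{i+1})-h(v_i)|$.

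**Lemma 6** *There is $N=O(\eta^{-12})$ with the following property. For every $x$, some function $\tilde g_x$ satisfies $\|g_x-\tilde g_x\|_\infty\le10\eta$ and has variation at most $2N$ along the ordering of Algorithm 1.*

Proof. By (2), the ball $B(x,\tau_j+4\eta)$ is covered by the cells formed in round $j$. By Lemmas 4 and 5, it meets at most $N=O(\eta^{-2}\cdot\eta^{-10})$ parts of that round.

Each map $r_i$ with $i\ge j$ moves a node by at most $\eta^2$ in $\Delta_{\tau_j}$. Therefore
$$\Delta_{\tau_j}(v,s_j(v))\le J\eta^2\le\eta\qquad(1\le j\le J+1).\tag{6}$$
The value $s_j(v)$ determines $s_1(v),\dots,s_{j-1}(v)$. Hence each fiber of $s_j$ is an interval of the ordering.

For $1\le j\le J$, let $X_j$ be the union of the fibers of $s_j$ that meet $B(x,\tau_{j+1})$. If $v$ lies in this ball, then (6) places $s_{j+1}(v)$ in $B(x,\tau_j+4\eta)$. So $s_j(v)$ takes at most $N$ values on the ball, and $X_j$ is a union of at most $N$ intervals. By (6), each fiber has $\Delta_{\tau_j}$-diameter at most $2\eta$. Thus
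$$B(x,\tau_{j+1})\subseteq X_j\subseteq B(x,\tau_{j-1}).$$

Set $\tilde g_x=5\eta\sum_{j=1}^J\mathbf 1_{X_j}$. A node with $\tau_i\le g_x(v)<\tau_{i+1}$ belongs to between $i-1$ and $i+1$ of the sets $X_j$, which gives the error bound. The variation is at most $5\eta\cdot J\cdot2N\le2N$. □

The main theorem uses two more textbook facts [20].

- For $U\subseteq V$, the Schur complement is a connected weighted graph on $U$ with the same effective resistances. The energy of a function in it is the least energy of an extension to $V$.
- Foster's identity states that $\sum_{e=uv}c_eR(u,v)$ is the number of nodes minus one.

**Theorem 7 (Rank Bound)** *There is a universal constant $C$ such that every connected weighted graph and every $\Phi>0$ satisfy*
$$d(\Phi)\le D^*(\Phi)\le C\,d(\Phi)^{14}.$$
*The upper bound is attained by the path features of some ordering of the nodes.*

Proof. Write $d=d(\Phi)$ and $r=4d/\Phi$. Suppose that $d+1$ nodes had pairwise resistances at least $r$. By Foster's identity, the Schur complement on them would have total weight at most $d/r$. Every sign pattern on these nodes would then extend with energy at most $4d/r=\Phi$, contrary to the definition of $d$.

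A maximal $r$-separated set therefore gives a partition of $V$ into at most $d$ clusters, each within resistance $r$ of one of its nodes. For each cluster, take the Schur complement and multiply its weights by $r$. The resulting graph is normalized. Order it by Algorithm 1 with $\eta=1/(320d)$, and concatenate these orderings.

Let $\mathcal E(f)\le\Phi$. The restriction of $f$ to a cluster has energy at most $4d$ in the normalized graph. Start with the residual $h=f-f(o)$. While some node has $|h(x)|>1/2$, subtract $\operatorname{sign}(h(x))\,g_x/2$ from $h$. Each step lowers $\mathcal E(h)$ by at least $1/4$. Hence there are $M\le16d$ nodes $x_i$ and signs $\sigma_i$ such that, on the cluster,
$$\Big\|f-f(o)-\tfrac12\sum_{i=1}^M\sigma_ig_{x_i}\Big\|_\infty\le\tfrac12 .$$
Define
$$\tilde f=f(o)+\tfrac12\sum_{i=1}^M\sigma_i\tilde g_{x_i}.\tag{7}$$
By Lemma 6, $\|f-\tilde f\|_\infty\le\frac12+80d\eta=\frac34$, and $\tilde f$ has variation at most $16dN$.

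Thus $\tilde f\ge1/4$ at nodes labeled $+1$, and $\tilde f\le-1/4$ at nodes labeled $-1$. The margin labeling changes sign at most $32dN=O(d^{13})$ times within the cluster. Summing over the clusters and their at most $d-1$ junctions gives $O(d^{14})$ sign changes. Lemma 1 completes the proof. □

The construction also provides the kind of extension that [6] rules out for general kernels. Recall that the Littlestone dimension of a class is its optimal deterministic online mistake bound.

**Corollary 8 (Total Extension)** *There is a class $\mathcal T\subseteq\{\pm1\}^V$ of Littlestone dimension $O(d(\Phi)^{30})$ such that every margin labeling extends to a member of $\mathcal T$.*

Proof. On each cluster, (7) has the form $f(o)+(5\eta/2)Z$, where $Z$ is a sum of at most $Q=16dJN=O(d^{14})$ signed indicators of fibers. Let $\mathcal T$ consist of the labelings that on each cluster equal $\operatorname{sign}(Z-t)$, for some such $Z$ and some $t\in\mathbb Z+\frac12$ with $|t|\le Q+\frac12$. This class extends every margin labeling.

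Represent a node by the indicator vector of its $J$ fibers, together with a constant coordinate. Then $Z-t$ is a linear function of norm at most $2Q+1$, and its values have magnitude at least $1/2$. The Perceptron makes at most $4(J+1)(2Q+1)^2=O(d^{29})$ mistakes on the cluster. Run one copy per cluster. □

## 4. LOSSLESS KERNELS FOR SMALL CUTS

### 4.1 Problem Definition

The bounds of [12] are stated for binary labelings in terms of cut size, which is the total weight of the edges whose ends disagree. For $k>0$, let $d_k$ be the VC dimension of the labelings in $\{\pm1\}^V$ of cut size at most $k$. Let $D_k^*$ be the least dimension in which all of them are linearly realizable.

We use the following result.

**Strong thin tree theorem [21].** *There is a universal constant $C_T$ such that, for every $\kappa\ge1$, every finite loopless $\kappa$-edge-connected multigraph on at least two nodes has a spanning tree containing at most a fraction $C_T/\kappa$ of the edges of each cut.*

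### 4.2 Theoretical Analysis

Let $\lambda_e$ be the least weight of a cut separating the ends of $e$. Put $x_e=c_e/\lambda_e$, a reweighting familiar from cut sparsification [9].

**Lemma 9** *Every nontrivial cut has $x$-weight at least $1$. Every cut of size at most $k$ has $x$-weight at most $2d_k-1$.*

Proof. Each edge of a cut has $\lambda_e$ at most the size of that cut, which gives the first claim.

For the second, take a Gomory–Hu tree [11]. The weight of each tree edge is the size of the cut it induces in $G$, and $\lambda_{uv}$ is the least weight on the tree path from $u$ to $v$. Call a tree edge *light* if its weight is at most $k/d_k$.

Suppose there were $d_k$ light edges. Deleting them would split $V$ into $d_k+1$ parts joined by edges of total weight at most $k$. One node from each part would form a shattered set. Hence there are at most $d_k-1$ light edges.

Charge each $e$ with $\lambda_e\le k/d_k$ to a lightest edge on its tree path. Then $e$ crosses the corresponding cut, whose size is $\lambda_e$. Each light edge thus receives $x$-weight at most $1$. The other edges of the given cut have $x_e\le c_ed_k/k$, so they contribute at most $d_k$. □

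**Theorem 10 (Optimal Rank for Cuts)** *Every connected weighted graph has one ordering whose first $\lfloor4C_Td_k\rfloor+1$ path features realize all labelings of cut size at most $k$, simultaneously for all $k>0$. In particular,*
$$d_k\le D_k^*\le4C_Td_k+1.$$

Proof. Replace each edge $e$ by $\lceil|E|x_e\rceil$ parallel edges. By Lemma 9, this multigraph is $|E|$-edge-connected. A cut of original size at most $k$ contains at most $2d_k|E|$ of its edges, so a thin tree crosses it at most $2C_Td_k$ times.

As in [17], order the nodes by first visit in a depth-first traversal of this tree. The traversal uses each tree edge twice, so the labeling changes sign at most $4C_Td_k$ times. Lemma 1 applies. □

## 5. COMPARISON WITH SPECTRAL TRUNCATION

Neither theorem holds if the features must be the first eigenvectors of $G$ itself.

**Proposition 11** *For every $n\ge4$ there is an unweighted graph with $D^*(8)=O(1)$ and a labeling of cut size $2$ and energy $8$ that the first $n-2$ Laplacian eigenvectors cannot realize.*

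Proof. Take a star and join two of its leaves, $a$ and $b$. The resistance diameter is at most $2$, so $d(8)=O(1)$ and Theorem 7 applies.

The vectors that vanish at the center, sum to zero and agree on $a,b$ form an eigenspace of dimension $n-3$ with eigenvalue $1$. The vector $\mathbf e_a-\mathbf e_b$ has eigenvalue $3$, and the remaining eigenvalues are $0$ and $n$. The first $n-2$ eigenvectors are therefore orthogonal to $\mathbf e_a-\mathbf e_b$. They cannot realize the labeling that is positive only at $a$. □

Lossless kernels preserve signs, and a rank independent of $n$ cannot also preserve margins. Suppose that features in the unit ball of $\mathbb R^D$ separate each leaf of a star from the other nodes with margin $\gamma$. The leaves are then $2\gamma$ apart, so $n-1\le(1+1/\gamma)^D$. Guarantees that depend only on dimension, such as the VC bound for a consistent linear classifier, apply to our features. Guarantees that depend on the norm of the separator, including those of [12], do not carry over unchanged.

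## 6. CONCLUSIONS

On every graph, the rank needed to keep all large-margin classifiers of the Laplacian kernel is polynomial in their VC dimension. For small cuts it is linear, given the strong thin tree theorem. In both cases, the eigenvectors of a well-chosen path provide the features.

These are existence results, and we make no claim about the time needed to find the orderings. The exponent 14 has not been optimized. Whether $D^*(\Phi)=O(d(\Phi))$ on every graph remains open.
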